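\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\T{\mathrm{T}}
\def\Eff{\mathrm{Eff}}
\def\tr{\mathrm{tr}}
\def\X{\mathcal{X}}
\def\toP{\stackrel{P}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Efficiency Bound over All Designs for Linear Treatment and Spillover Effects on Erd\H{o}s--R\'enyi Networks of Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision of a network experiment depends on how treatment is laid out over the network. Liu, Hu and Zhang recently optimized this precision over ego-cluster designs, under a linear outcome model with i.i.d.\ errors. In this paper, we find the optimum over all designs in the same model, for Erd\H{o}s--R\'enyi networks with diverging expected degree and edge probability at most $1/2$. For both the global treatment effect and the spillover effect, the best assignment is asymptotically $\kappa^2$ times as efficient as complete randomization, where $\kappa^2$ is the ground-state energy of the Gaussian Hopfield model at load one (numerically about $3.16$). With Gaussian errors, this is the minimax constant over all designs and estimators. In an optimal design, no vanishing fraction of the units carries a positive share of the variation in exposure. When the expected degree is $o(n^{1/3})$, ego-cluster designs have asymptotic mean efficiency at most $2$. We also give polynomial-time designs whose efficiency approaches $1+6/\pi\approx2.91$, which is more than $90\%$ of the optimum.
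\end{abstract}

\section{Introduction}\label{sec:intro}
When experimental units are linked by a network, the outcome of a unit may respond to the treatments of its neighbors. Learning about this response requires variation in the fraction of treated neighbors. Independent randomization supplies little of it, because an average over many neighbors is nearly constant. A design can create more variation by correlating treatments, but neighborhoods overlap, and each treatment enters many of them. It is therefore natural to ask how much a design can gain.

The literature on network experiments addresses this question in several ways. Cluster randomization gives a common treatment to groups of nearby units \citep{Ugander2013}. Under linear network models, \citet{Parker2017} and \citet{Koutra2021} search numerically for optimal assignments on a given network. \citet{Hayes2024} and \citet{Wang2025} show that neighborhood averaging slows the estimation of peer effects when degrees grow and covariates are independent of the network. Minimax theory over designs has been developed for finite populations by \citet{Kandiros2026} and \citet{Karwa2026}, and designs that optimize robustness criteria are given by \citet{Thiyageswaran2026} and \citet{Borusyak2026}. To our knowledge, the limiting value of the optimal design problem for the linear model has not been determined on random networks.

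Our starting point is the work of \citet{Liu2026} on the ego-cluster design of \citet{Saint2019}. Earlier analyses of that design used only the outcomes of the egos. \citet{Liu2026} regress on all units, express the variances of the estimated global treatment effect and spillover effect through the cluster structure, and choose ego-clusters to reduce these variances. Their criterion is meaningful for any assignment. We minimize it without the ego-cluster constraint, on the Erd\H{o}s--R\'enyi model that serves as their first benchmark. Throughout, the errors are i.i.d., the edge probability is at most $1/2$, and the expected degree diverges, however slowly.

We make three contributions. First, we prove that the largest efficiency relative to complete randomization converges to $\kappa^2$, the ground-state energy of the Gaussian Hopfield model at load one. A single assignment attains it for both effects. With Gaussian errors, no design and estimator has a smaller maximum risk. Second, we show that in an optimal design no set of $o(n)$ units carries a positive share of the variation in exposure. A small population of egos with extreme exposures is thus of no use at the optimum. Third, we give polynomial-time designs with efficiency arbitrarily close to $1+6/\pi>0.9\kappa^2$. For comparison, a simple count bounds the asymptotic mean efficiency of ego-cluster designs by $2$ when the expected degree is $o(n^{1/3})$.

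The closest precedent is the theorem of \citet{Dembo2017}, which relates extremal cuts of sparse random graphs to the Sherrington--Kirkpatrick model by replacing the adjacency matrix with a Gaussian matrix. Our problem involves the $\ell_\infty\to\ell_2$ norm, for which such a replacement is false in general \citep{Ali2026,ChenSen2026}. The ego-cluster idea shows why. At degree $d$, about $n/d$ egos with fully treated neighborhoods supply the same order of information as all other units together. If few enough outcomes are recorded, such egos do beat the Gaussian value (Remark~\ref{rem:partial}). Our main technical result, Lemma~\ref{lem:key}, implies that they cannot do so when all outcomes are used, as in \citet{Liu2026}. Its proof combines the ultrametricity theory of \citet{Panchenko2013}, the correlation inequality of \citet{Ellis1976}, and the second moment method for undetectable rank-one perturbations \citep{Montanari2015,Perry2018}.

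Section~\ref{sec:frame} sets out the model and the efficiency criterion. Section~\ref{sec:theo} states the efficiency bound and its consequences, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:conclu} concludes. Proofs are in the Supplement.

\section{Model and Experimental Design}\label{sec:frame}
\subsection{Notation, Setup, and Model}
Let $A$ be the adjacency matrix of an undirected network on $[n]=\{1,\ldots,n\}$, with degrees $D_i$. For an assignment $T\in\{0,1\}^n$, let $\rho_i=\sum_jA_{ij}T_j/D_i$, with $\rho_i=1/2$ if $D_i=0$. The outcome model of \citet{Liu2026} is
\begin{equation}\label{equ:model}
Y_i=\alpha+\beta T_i+\gamma\rho_i+\epsilon_i .
\end{equation}
The estimands are the global treatment effect $\tau=\beta+\gamma$ and the spillover effect $\gamma$. We write $\theta$ for either one.

\begin{assumption}\label{ass:error}
The errors are i.i.d.\ with mean $0$ and variance $\sigma_\epsilon^2\in(0,\infty)$, and are independent of $(A,T)$. Their law does not depend on $n$.
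\end{assumption}

\begin{assumption}\label{ass:net}
Edges are present independently with probability $p=p_n\le1/2$, and $np\to\infty$.
\end{assumption}

Put $d=np/(1-p)$, which is asymptotic to the expected degree when $p\to0$. Let $W$ be the standardized adjacency matrix, with $W_{ii}=0$ and $W_{ij}=(A_{ij}-p)/\sqrt{np(1-p)}$ for $i\ne j$. For vectors, write $\ip ab=a^\T b/n$, $\|a\|_n^2=\ip aa$ and $\bar a=\ip a{1_n}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We identify $T$ with $x=2T-1_n\in\X=\{-1,1\}^n$, and attach to it the vectors
$$
z=x-\bar x1_n,\qquad u=2\sqrt d\,(\rho-\bar T1_n).
$$

\subsection{Designs}
A \emph{design} is any distribution for $T$ given $A$, including a point mass. An \emph{ego-clustering} $\mathcal E$ is a partition of $[n]$ in which each part consists of one unit, the ego, and some of its neighbors, the alters. The corresponding ego-cluster design tosses an independent fair coin for each part. As in \citet{Liu2026}, \emph{complete randomization} means the case of singleton parts.

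\subsection{Estimation}
Let $X$ have columns $1_n,T,\rho$, and write $\theta=l^\T(\alpha,\beta,\gamma)^\T$. Given $(A,T)$, the least squares estimator of $\theta$ has variance
$$
V_\theta(T)=\sigma_\epsilon^2\big/\min\{b^\T X^\T Xb:\ l^\T b=1\},
$$
which we read as $\infty$ when $\theta$ is not estimable. Under complete randomization, $V_\theta(T)=\{1+o_P(1)\}4\sigma_\epsilon^2d/n$; this is the case $k=0$ of Theorem~\ref{thm:alg}. We therefore define the \emph{efficiency} of an assignment by
$$
\Eff_\theta(T)=\frac{4\sigma_\epsilon^2d/n}{V_\theta(T)} .
$$
Substituting the columns of $X$ gives
\begin{equation}\label{equ:eff}
\Eff_\gamma=\min_{a,b\in\mathbb R}\|u-a1_n-bz\|_n^2,\qquad
\Eff_\tau=\min_{a,b\in\mathbb R}\|bu+(1-b)\sqrt d\,z-a1_n\|_n^2 .
\end{equation}
Both are at most $\|u\|_n^2$. For Gaussian errors we also consider the minimax risk
$$
\mathcal R_\theta(A)=\inf_{\text{designs}}\ \inf_{\tilde\theta}\ \sup_{(\alpha,\beta,\gamma)\in\mathbb R^3}\E\{(\tilde\theta-\theta)^2\mid A\},
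$$
where $\tilde\theta$ ranges over all measurable functions of $(A,T,Y)$.

\section{Theoretical Results}\label{sec:theo}
\subsection{The Efficiency Bound}
Let $G$ be an $n\times n$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries, and define
$$
\kappa=\lim_{n\to\infty}\E\max_{x\in\X}\|Gx\|_n .
$$
Its square is the ground-state energy of the Gaussian Hopfield model with as many patterns as spins. The limit exists and has a variational formula \citep[Theorem 1.5]{ChenSen2026}; see also \citet{Camilli2026} and \citet{Ali2026}. We use only its existence and the bounds of \citet{Stojnic2013},
\begin{equation}\label{equ:kappa}
1+P_*\le\kappa\le1+\sqrt{2/\pi},
\end{equation}
where $P_*\approx0.763$ is the Sherrington--Kirkpatrick ground-state energy. The squares of these bounds are about $3.11$ and $3.23$. A numerical evaluation by \citet{Stojnic2023} gives $\kappa^2\approx3.16$.

\begin{theorem}\label{thm:main}
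Under Assumptions~\ref{ass:error} and~\ref{ass:net}, for $\theta\in\{\tau,\gamma\}$,
$$
\max_T\Eff_\theta(T)\toP\kappa^2,\qquad
\max_T\min\{\Eff_\tau(T),\Eff_\gamma(T)\}\toP\kappa^2 .
$$
If the errors are Gaussian, then also $(n/d)\,\mathcal R_\theta(A)\toP4\sigma_\epsilon^2/\kappa^2$.
\end{theorem}

Theorem~\ref{thm:main} says that an unrestricted choice of design on these networks is worth as much as reducing the error variance by a factor of about three. The constant is the same for sparse and dense networks, and there is no first-order conflict between the two estimands. Since $d$ may diverge arbitrarily slowly, the conclusion also holds for fixed $d$ and $n\to\infty$, up to an error that vanishes as $d$ grows.

\begin{remark}
Weak communities do not change the bound. Give the units i.i.d.\ uniform labels $\xi_i=\pm1$ and edge probabilities $p+\eta\xi_i\xi_j\sqrt{p(1-p)/n}$, with $|\eta|<1$ fixed. As in \citet{Mossel2015}, the likelihood ratio of $A$ against the model in Assumption~\ref{ass:net} has second moment at most $\E\exp(n\eta^2\ip\xi{\xi'}^2/2)\le(1-\eta^2)^{-1/2}$, where $\xi'$ is an independent copy of $\xi$. Theorem~\ref{thm:main} therefore carries over. It maximizes over all $T$, so it covers designs that know the labels.
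\end{remark}

\subsection{The Role of Egos}
An ego-cluster design pushes the exposures of selected units toward $0$ or $1$. The next theorem shows that an optimal design cannot draw its information from a small set of units.

\begin{theorem}\label{thm:diffuse}
Under Assumptions~\ref{ass:error} and~\ref{ass:net}, consider any designs with $\Eff_\theta(T)\toP\kappa^2$ for $\theta=\tau$ or $\theta=\gamma$. Then, for every deterministic sequence $k_n=o(n)$,
$$
\max_{S\subset[n]:\,|S|\le k_n}\ \frac{\sum_{i\in S}(\rho_i-\bar T)^2}{\sum_{i=1}^n(\rho_i-\bar T)^2}\toP0 .
$$
\end{theorem}

The following crude bound is enough to separate ego-cluster designs from the optimum.

\begin{proposition}\label{prop:ego}
Under Assumptions~\ref{ass:error} and~\ref{ass:net}, if $d=o(n^{1/3})$, then for $\theta\in\{\tau,\gamma\}$ the ego-cluster designs satisfy $\max_{\mathcal E}\E\{\Eff_\theta(T)\mid A,\mathcal E\}\le2+o_P(1)$.
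\end{proposition}

\begin{remark}\label{rem:partial}
The Gaussian answer depends on using enough outcomes. Suppose that $p\to0$ and that outcomes are recorded only on a fixed set $O$ of $\lfloor an\rfloor$ units, with $a>0$ fixed. The analogue of $\kappa^2$ for a Gaussian matrix with $|O|$ rows is at most $(\sqrt a+\sqrt{2/\pi})^2$ \citep{Stojnic2013}. Now fix $\lfloor n/(2d)\rfloor$ egos in $O$ in advance, and treat exactly their neighbors. The treated fraction tends to $1-e^{-1/2}$, both overall and in $O$, so each non-isolated ego has $u_i=\{2e^{-1/2}+o_P(1)\}\sqrt d$. The mean of $u$ over each arm within $O$ is $O_P(1)$, since $\|u\|_n=O_P(1)$ by \eqref{equ:upper} below. The egos alone therefore give efficiency $2/e-o_P(1)$ for $\gamma$. This exceeds the Gaussian value when $a\le0.003$. The mechanism is that of \citet[Theorem 1.8]{ChenSen2026} for dense matrices.
\end{remark}

\section{Spectral Randomization Algorithm}\label{sec:alg}
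The optimal assignment can be found by exhaustive search. A faster approach is suggested by the approximation $u\approx Wz$: the assignment should lie near eigenvectors of $W$ with large absolute eigenvalues. Using both ends of the spectrum keeps exposure nearly orthogonal to own treatment. Algorithm~\ref{alg} draws a Gaussian vector of this kind and takes its signs. Sign rounding is due to \citet{Goemans1995}, and related Gaussian constructions on graphs appear in \citet{Csoka2015}. Let $C_k=\binom{2k}{k}/(k+1)$ and $f_k(t)=\{\min(t^2,4)\}^k/C_k$, with $f_0\equiv1$.

\begin{algorithm}[ht]
\caption{Spectral Randomization}\label{alg}
\KwIn{Standardized adjacency matrix $W$, integer $k\ge0$.}
\KwOut{Assignment $T$.}
Compute $\Sigma=f_k(W)$ by applying $f_k$ to the eigenvalues of $W$\;
Set $s_i=\max(\Sigma_{ii},1)^{1/2}$, $\Gamma_{ii}=1$, and $\Gamma_{ij}=\Sigma_{ij}/(s_is_j)$ for $i\ne j$\;
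Draw $g\sim\mathcal N(0,\Gamma)$ and set $T_i=I(g_i>0)$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{ass:error} and~\ref{ass:net}, for each fixed $k\ge0$ and $\theta\in\{\tau,\gamma\}$, Algorithm~\ref{alg} satisfies
$$
\Eff_\theta(T)\toP1+\frac{6k}{\pi(k+2)} .
$$
Given $A$, every unit is treated with probability $1/2$, and $\|\Cov(x\mid A)\|\le1+4^k/C_k$.
\end{theorem}

The limit exceeds the bound in Proposition~\ref{prop:ego} once $k\ge3$. By \eqref{equ:kappa}, it exceeds $0.9\kappa^2$ for all large $k$. The covariance bound means that the mean squared imbalance of any baseline covariate is at most a constant multiple of its value under complete randomization.

\begin{remark}
For this design, and for the assignment in Theorem~\ref{thm:main} that maximizes the smaller of the two efficiencies, the weights of $\hat\gamma$ are proportional to the residual of $u$ on $1_n$ and $z$. The residual has coordinates at most $4\sqrt d$ in absolute value and sum of squares $n\,\Eff_\gamma$. Hence, if $p\to0$, Lindeberg's theorem gives $(\hat\gamma-\gamma)/V_\gamma(T)^{1/2}\to\mathcal N(0,1)$ in distribution.
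\end{remark}

\section{Conclusion}\label{sec:conclu}
This paper determines how far the design criterion of \citet{Liu2026} can be improved on Erd\H{o}s--R\'enyi networks of diverging degree, under the linear model with i.i.d.\ errors. The limit is a spin-glass constant, and attaining it requires spreading the variation in exposure over the whole network.

Several questions remain. We do not know whether a polynomial-time design attains $\kappa^2$. Our proof gives no rate of convergence, so it does not certify the size of the gain at a particular finite degree. It would also be useful to find the smallest fraction of recorded outcomes at which the Gaussian value remains correct, and to treat correlated errors.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Preliminary Lemmas}
Below, $C$ denotes constants that do not depend on $n$, and $N$ is a standard normal variable. Maxima over $x$ run over $\X$. Note that $d\le n$, $|W_{ij}|\le d^{-1/2}$, $\E W_{ij}^2=1/n$ for $i\ne j$, $\|z\|_n\le1$, $\|z\|_\infty\le2$ and $\|u\|_\infty\le2\sqrt d$. By \eqref{equ:kappa}, $1<\kappa<2$.

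Let $\widetilde W$ be a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. We use the following classical facts. The norms $\|\widetilde W\|$ and $\|G\|$ tend to $2$ in probability and have bounded moments. The empirical law of the eigenvalues of $\widetilde W$ tends to the semicircle law $\mu_{sc}$ on $[-2,2]$, and that of the singular values of $G$ tends to the quarter-circle law on $[0,2]$.

Put $m(G)=\max_x\|Gx\|_n$. This function is $1$-Lipschitz in the Frobenius norm, so the Gaussian Poincar\'e inequality gives
\begin{equation}\label{equ:poincare}
m(G)\to\kappa\ \text{ in }L^2,\qquad \Var\{m(G)^2\}\le C/n .
\end{equation}

\begin{lemma}\label{lem:reduce}
(a) There is $\delta_n=\delta_n(A)=o_P(1)$ such that $\|Wz-u\|_n\le\delta_n(1+\|u\|_n)$ for all $x$.

(b) If $\|u\|_n=O_P(1)$, $\bar x=o_P(1)$ and $1/\Eff_\gamma=O_P(1)$, then $\Eff_\tau=\Eff_\gamma+o_P(1)$.

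(c) For Gaussian errors, $\mathcal R_\theta(A)=\min_TV_\theta(T)$.
\end{lemma}
\begin{proof}
(a) Let $\Delta_i=D_i/(np)-1$, so that $\E\Delta_i^4\le C/d^2$. We have $(Az)_i=D_iu_i/\sqrt d$ and $Az=\sqrt{np(1-p)}\,Wz-pz$. Hence $(Wz)_i-u_i=\Delta_iu_i+\sqrt d\,z_i/n$. Here $\sqrt d/n\le n^{-1/2}$, and
$$
\frac1n\sum_i\Delta_i^2u_i^2\le2\sqrt d\,\Big(\frac1n\sum_i\Delta_i^4\Big)^{1/2}\|u\|_n=O_P(d^{-1/2})\|u\|_n .
$$

(b) Write $u=a1_n+bz+u^\perp$ with $u^\perp$ orthogonal to $1_n$ and $z$. Then $|b|\le\|u\|_n/\|z\|_n$, and \eqref{equ:eff} gives
$$
\Eff_\gamma=\|u^\perp\|_n^2,\qquad \frac1{\Eff_\tau}=\frac{(1-b/\sqrt d)^2}{\Eff_\gamma}+\frac1{d\|z\|_n^2}.
$$

(c) Least squares at the best assignment gives the upper bound. Under the prior $\mathcal N(0,tI_3)$, the posterior variance of $\theta$ is $l^\T(X^\T X/\sigma_\epsilon^2+I_3/t)^{-1}l$, which increases to $V_\theta(T)$ as $t\to\infty$. The Bayes risk of any design thus tends to $\E\{V_\theta(T)\mid A\}\ge\min_TV_\theta(T)$.
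\end{proof}

Fix integers $L=L_n\to\infty$ with $L\le d^{1/12}$, and let
$$
\mathcal W=\{w\in(L^{-1}\mathbb Z)^n:\ \|w\|_\infty\le L\}.
$$
Then $|\X\times\mathcal W|\le(6L^2)^n$. The next lemma is Lindeberg's replacement method, as used for spin glasses by \citet{Chatterjee2005}.

\begin{lemma}\label{lem:lind}
Consider a deterministic family of at most $(6L^2)^n$ triples $(\phi,a,b)$ with $\phi\in\mathbb R$, $\|a\|_\infty\le L$ and $\|b\|_\infty\le2$. Then
$$
\big|\E\max\{\phi+\ip a{Wb}\}-\E\max\{\phi+\ip a{\widetilde Wb}\}\big|\le C(\log L)/L .
$$
\end{lemma}
\begin{proof}
Deleting the diagonal of $\widetilde W$ costs at most $CL/\sqrt n$. Replacing the maximum by $(nL)^{-1}\log\sum\exp\{nL(\cdot)\}$ costs at most $\log(6L^2)/L$. The coefficient of an entry $W_{ij}$, $i<j$, in each exponent is at most $4L^2$ in absolute value. The third derivative of the smoothed maximum in that entry is therefore at most $CL^5/n$. The entries of the two matrices agree in their first two moments and have third absolute moments at most $2/(n\sqrt d)$. Exchanging them one at a time costs at most $CL^5/\sqrt d\le C/L$, by Taylor's formula.
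\end{proof}

In particular, $B_n=\max_{a,b\in\X}\ip a{Wb}$ has bounded expectation.

For the next lemma, let $\Lambda$ be a deterministic diagonal matrix with entries in $[0,2]$ whose empirical law tends to the quarter-circle law, with every value repeated at least $\sqrt n$ times. Let $U$ be a Haar orthogonal matrix and $\Xi$ an independent diagonal matrix of i.i.d.\ uniform signs. Put $Q=U\Lambda U^\T$ and $M=U\Xi\Lambda U^\T$.

\begin{lemma}\label{lem:couple}
There is a coupling with $\E\|\widetilde W-M\|+\E\|(G^\T G)^{1/2}-Q\|\to0$. Under it,
$$
\E\sup_{\|b\|_n\le1}\big|\|\widetilde Wb\|_n-\|Gb\|_n\big|\to0 .
$$
\end{lemma}
\begin{proof}
Draw the eigenvalues of $\widetilde W$ independently of $(U,\Xi)$. Arrange them in the same order as the diagonal of $\Xi\Lambda$ and conjugate by $U$. By orthogonal invariance, the result has the law of $\widetilde W$. Both lists have empirical laws tending to $\mu_{sc}$ and lie in $[-2-o_P(1),2+o_P(1)]$. The quantile function of $\mu_{sc}$ is continuous on $[0,1]$, so the matched lists differ uniformly by $o_P(1)$. Bounded moments give convergence in mean. The same argument applies to the singular values of $G$ and $\Lambda$. The last claim follows from $\|Mb\|_n=\|Qb\|_n$.
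\end{proof}

\section{An Inequality for Gaussian Matrices}
Units with extreme exposure will act on the other units as a random field $h$ whose law need not be close to normal. The following lemma shows that every such field does worse than the Gaussian term it displaces.

\begin{lemma}\label{lem:key}
There is a nondecreasing function $c:[0,1]\to[0,1]$, positive on $(0,1]$, with the following property. If $h_1,\ldots,h_n$ are i.i.d., independent of $G$, and $\E h_1^2=s\le1$, then
$$
\E\max_x\{\ip hx+\sqrt{1-s}\,\|Gx\|_n\}\le\kappa-c(s)+o(1),
$$
uniformly in $s$ and in the law of $h_1$.
\end{lemma}

We first reduce to a constant field and then treat that case.

\subsection{Reduction to a Constant Field}
For a random probability measure $\mu$ on the unit sphere of a Hilbert space, let $y^1,y^2,\ldots$ be conditionally independent draws from $\mu$. Their inner products $q_{jj'}$, $j\ne j'$, form the \emph{overlap array}. We need four known facts. The first three are from \citet{Panchenko2013}.

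\smallskip\noindent\textbf{(F1)} (Theorem 3.2.) Let $H_k$, $k\ge1$, be independent centered Gaussian processes on the Euclidean unit sphere $\mathbb S\subset\mathbb R^n$ with covariances $(y^\T y')^k$, and let $H^a=n^{3/8}\sum_k2^{-k}a_kH_k$. Tilt an independent random finite measure on $\mathbb S$ by $\exp(H^a)$. Let $\varphi$ be the logarithm of the resulting mass, and $\mu_a$ the normalized measure. Suppose that $\E|\varphi-\E\varphi|=o(n^{3/4})$ uniformly in $a\in[0,3]^{\mathbb N}$. Then, for $r\ge2$, $k\ge1$ and each bounded function $f$ of $(q_{jj'})_{j<j'\le r}$,
\begin{equation}\label{equ:gg}
\Big|\E(fq_{1,r+1}^k)-\frac1r\E(f)\E(q_{12}^k)-\frac1r\sum_{j=2}^r\E(fq_{1j}^k)\Big|
\end{equation}
tends to zero on average over i.i.d.\ $a_k$ uniform on $[1,2]$. The cited statement is for the normalized cube; its proof uses only that the configurations are unit vectors. The vanishing of \eqref{equ:gg} is known as the Ghirlanda--Guerra identities.

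\smallskip\noindent\textbf{(F2)} (Theorems 2.13--2.17.) A limit in law of overlap arrays that satisfies these identities is also a limit in law of overlap arrays of Ruelle probability cascades with finitely many levels on the unit sphere.

\smallskip\noindent\textbf{(F3)} (Theorem 2.9.) Let $\mu$ be such a cascade, let $g(y)$ be an independent centered Gaussian process whose covariance is the inner product, and let $\omega\ge0$. The function
\begin{equation}\label{equ:psi}
\Psi(t)=\E\log\int\cosh\{t+\omega g(y)\}\,\mu(dy)
\end{equation}
is obtained from $\log\cosh$ by finitely many maps $\Phi\mapsto\zeta^{-1}\log\E\exp\{\zeta\Phi(\cdot+\sigma N)\}$, with $\zeta\in(0,1)$ and $\sigma\ge0$.

\smallskip\noindent\textbf{(F4)} (The GHS inequality; \citealp{Ellis1976}.) Suppose $V$ is even and smooth, grows at least quadratically, and has $V'$ convex on $[0,\infty)$. Then $t\mapsto\log\int e^{tw-V(w)}dw$ has nonpositive third derivative on $[0,\infty)$.

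\begin{lemma}\label{lem:flat}
In the setting of Lemma~\ref{lem:key}, uniformly in $s$ and in the law of $h_1$,
$$
\E\max_x\{\ip hx+\sqrt{1-s}\,\|Gx\|_n\}\le\E\max_x\{\sqrt s\,\bar x+\sqrt{1-s}\,\|Gx\|_n\}+o(1).
$$
\end{lemma}
\begin{proof}
\emph{Step 1: concavity for cascades.} Consider the even, smooth, $1$-Lipschitz functions whose derivative is concave on $[0,\infty)$. This class contains $\log\cosh$, and it is preserved by the maps in (F3). Indeed, for $\sigma>0$,
$$
\log\E e^{\zeta\Phi(t+\sigma N)}=\text{const}-\frac{t^2}{2\sigma^2}+\log\int e^{tw/\sigma^2-V(w)}dw,\qquad V(w)=\frac{w^2}{2\sigma^2}-\zeta\Phi(w),
$$
and (F4) applies. For a function $\Psi$ in the class, $\Psi'(0)=0$, so $\Psi'(t)/t$ is nonincreasing on $(0,\infty)$. Thus $t\mapsto\Psi(\sqrt t)$ is concave for every cascade.

\emph{Step 2: smoothing.} Let $g_1,\ldots,g_n$ be the columns of $\sqrt n\,G$. For fixed $h$,
$$
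n\max_x\{\ip hx+\sqrt{1-s}\,\|Gx\|_n\}=\max_{y\in\mathbb S}\sum_j|h_j+\sqrt{1-s}\,g_j^\T y| .
$$
Denote the expectation of this quantity by $n\mathcal M(h)$. Fix $\lambda\ge2$, put $\omega=\lambda\sqrt{1-s}$, and let
$$
F(h)=\E\log\int_{\mathbb S}e^{H^a(y)}\prod_j\cosh(\lambda h_j+\omega g_j^\T y)\,dy .
$$
Here $dy$ is the uniform probability measure, and the expectation includes the uniform variables $a_k$. By Jensen's inequality, the factor $e^{H^a}$ changes $F$ by at most $Cn^{3/4}$. The sum being maximized is $n\|G\|$-Lipschitz in $y$, and a cap of radius $1/\lambda$ has measure at least $(3\lambda)^{-n}$. Since $0\le|t|-\log\cosh t\le\log2$, we obtain, for all $h$,
\begin{equation}\label{equ:smooth}
|F(h)/(\lambda n)-\mathcal M(h)|\le C(\log\lambda)/\lambda+Cn^{-1/4}.
\end{equation}

\emph{Step 3: changing one coordinate.} Fix $i$ and the values $h_j$, $j\ne i$. Let $\mu_a$ be the probability measure proportional to the integrand of $F$ with its $i$th factor removed. Let $\Psi_a$ be \eqref{equ:psi} for $\mu_a$, with $g(y)=g_i^\T y$. It is even and $1$-Lipschitz, and $F(h)-\E_a\Psi_a(\lambda h_i)$ does not depend on $h_i$. Put
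$$
\Delta(a)=\E\Psi_a(\lambda h_i)-\Psi_a(\lambda\sqrt s)\le2\lambda .
$$
We claim that $\E_a\Delta(a)\le o(1)$, uniformly in $i$, the other coordinates, $s$ and the law of $h_i$.

Suppose instead that $\E_a\Delta(a)\ge\varepsilon>0$ along a sequence of such choices with $n\to\infty$. Then $\Delta(a)\ge\varepsilon/2$ with probability at least $\varepsilon/(4\lambda)$. The Poincar\'e inequality gives $\Var(\varphi)\le\lambda^2n+3n^{3/4}$, so (F1) applies. Apply Markov's inequality to a weighted sum of the quantities \eqref{equ:gg} over all $r$, $k$ and monomials $f$. This lets us choose $a=a^{(n)}$ so that $\Delta(a)\ge\varepsilon/2$ and all these quantities tend to zero. Pass to a subsequence along which $\omega$ and the law of the overlap array converge. The limit satisfies the Ghirlanda--Guerra identities.

For fixed $t$, the quantity \eqref{equ:psi} can be approximated, uniformly in $\mu$ and $\omega\le\lambda$, by the expectation of a continuous function of $\omega$ and finitely many overlaps. To see this, truncate $\cosh$ at a level $K$, at a cost of at most $\E\{\cosh(t+\omega N)-K\}_+$. Then approximate $\log$ by a polynomial on $[1,K]$, write each power as an integral over independent draws from $\mu$, and integrate out $g$.

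By (F2), therefore, $\Psi_a$ converges pointwise to an even function $\Psi_\infty$ that is also a pointwise limit of cascade functions. Step 1 shows that $\Psi_\infty(\sqrt{\cdot}\,)$ is concave, so Jensen's inequality gives $\E\Psi_\infty(\lambda h_i)\le\Psi_\infty(\lambda\sqrt s)$. The Lipschitz bound gives $\sup_t|\Psi_a(t)-\Psi_\infty(t)|/(1+t^2)\to0$. As $\E h_i^2\le1$, it follows that $\limsup\Delta(a)\le0$. This contradiction proves the claim.

\emph{Step 4: conclusion.} Replace $h_1,\ldots,h_n$ by $\sqrt s$ one at a time, conditioning on the other coordinates at each step. The claim gives $\E F(h)\le F(\sqrt s\,1_n)+o(n)$. Apply \eqref{equ:smooth}, let $n\to\infty$, and then let $\lambda\to\infty$.
\end{proof}

\subsection{The Constant Field}
Let $\psi(t)=\E(|t|N-13)_+$ for $|t|\le1$. This function is nondecreasing in $|t|$, positive for $t\ne0$, and at most $1$.

\begin{lemma}\label{lem:spike}
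The variable $J=\max_x\{\|Gx\|_n^2+\bar x^2+\psi(\bar x)\}$ tends to $\kappa^2$ in $L^1$.
\end{lemma}
\begin{proof}
Since $J\ge m(G)^2$, by \eqref{equ:poincare} it suffices to show that $\E J\le\kappa^2+o(1)$. Let $\zeta,\xi$ be uniform on $\X$, independent of each other and of $G$. Put
$$
G'=G+\eta\,\zeta\xi^\T/n,\qquad\eta=(1-1/n)^{1/4}.
$$
Let $\zeta',\xi'$ be independent copies. The likelihood ratio of the law of $G'$ to that of $G$ has second moment
$$
\E e^{n\eta^2\ip\zeta{\zeta'}\ip\xi{\xi'}}\le\E e^{n\eta^4\ip\xi{\xi'}^2/2}=\E e^{\eta^2N\sqrt n\ip\xi{\xi'}}\le\E e^{\eta^4N^2/2}=\sqrt n,
$$
where we used $\cosh t\le e^{t^2/2}$ twice. The Cauchy--Schwarz inequality and \eqref{equ:poincare} now give $|\E m(G')^2-\E m(G)^2|\le Cn^{-1/4}$. It remains to show that $\E m(G')^2\ge\E J-o(1)$.

As a function of $(G,\xi)$, choose $x$ to maximize $\|Gx\|_n^2+t^2+\psi(t)$, where $t=\ip\xi x$. Changing the signs of columns of $G$ shows that this maximum has the law of $J$. Put
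$$
b=G'x=Gx+\eta t\zeta,\qquad \ell=G'^\T b=G^\T Gx+\eta\ip\zeta b\xi+\eta tG^\T\zeta .
$$
Since $\ip x\ell=\|b\|_n^2$,
\begin{equation}\label{equ:improve}
m(G')^2\ge m(G')\|b\|_n\ge\max_{x'\in\X}\ip b{G'x'}=\frac1n\sum_i|\ell_i|=\|b\|_n^2+\frac2n\sum_i(-x_i\ell_i)_+ .
\end{equation}
Averaging over $\zeta$ gives $\E_\zeta\|b\|_n^2=\|Gx\|_n^2+\eta^2t^2$.

With probability tending to one, $\|G\|\le3$, all entries of $G$ are at most $n^{-1/4}$ in absolute value, and all its columns have Euclidean length within $n^{-1/4}$ of $1$. On this event,
$$
-x_i\ell_i\ge-\eta tx_i(G^\T\zeta)_i-r_i,\qquad r_i=|(G^\T Gx)_i|+4,\qquad\bar r\le13 .
$$
Given $(G,\xi)$, the law of $x_i(G^\T\zeta)_i$ is within $Cn^{-1/4}$ of $\mathcal N(0,1)$ in Wasserstein distance, by the $L^1$ Berry--Esseen bound. The function $r\mapsto\E(|t|N-r)_+$ is convex and nonincreasing, so
$$
\frac1n\sum_i\E_\zeta(-x_i\ell_i)_+\ge\frac1n\sum_i\E_N(|t|N-r_i)_+-o(1)\ge\psi(t)-o(1).
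$$
Take expectations in \eqref{equ:improve}, using $\psi\le1$ off the event. This gives $\E m(G')^2\ge\E J-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:flat}, it suffices to bound $\sqrt s\,\bar x+\sqrt{1-s}\,\|Gx\|_n$. If $|\bar x|\le\sqrt s/4$, this is at most $s/4+(1-s/2)m(G)$. Otherwise, by the Cauchy--Schwarz inequality, it is at most $\{J-\psi(\sqrt s/4)\}_+^{1/2}$. In these two bounds, we may replace $m(G)$ by $\kappa$ and $J$ by $\kappa^2$ at an expected cost $o(1)$, uniformly in $s$. Since $1<\kappa<2$, the lemma holds with $c(s)=\min\{s,\psi(\sqrt s/4)\}/4$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:diffuse}}
\subsection{The Upper Bound on Efficiency}
Let $\mathcal V$ be the set of $v\in(L^{-1}\mathbb Z)^n$ with $\|v\|_n\le1$ whose nonzero coordinates satisfy $L<|v_i|\le2\sqrt d$. Such a vector has at most $n/L^2$ nonzero coordinates. The integers $L|v_i|$ have sum at most $\sum_iv_i^2\le n$. Hence
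\begin{equation}\label{equ:count}
|\mathcal V|\le\sum_{k\le n/L^2}2^k\binom nk^2=e^{o(n)} .
\end{equation}
For $v\in\mathcal V$ with support $S$ and $s=\|v\|_n^2$, define
$$
Z(v)=\max\{\ip{v+w}{Wz}:\ x\in\X,\ w\in\mathcal W,\ w=0\text{ on }S,\ \|w\|_n^2\le1-s\}.
$$

\emph{Expectation of $Z(v)$.} All errors in this step are uniform in $v$. Split $z=z'+z''$, with $z'$ supported off $S$ and $z''$ on $S$, so that $\|z''\|_n\le2/L$. Then
$$
\ip{v+w}{Wz}=\ip{Wv}{z'}+\ip w{Wz'}+\ip{Wv}{z''}+\ip w{Wz''}.
$$
Since $\E(Wv)_i^2\le1$, the third term has expected maximum at most $2/L^2$. By Lemma~\ref{lem:lind}, the fourth has expected maximum at most $2\E\|\widetilde W\|/L+o(1)$.

The variables $h_i=(Wv)_i$, $i\notin S$, are i.i.d.\ with mean $0$ and variance $s$. They depend only on edges between $S$ and its complement, whereas $\ip w{Wz'}$ depends only on edges within the complement. Complete $h$ by independent copies on $S$. Applying Lemma~\ref{lem:lind} conditionally on $h$ gives
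$$
\E Z(v)\le\E\max_x\{\ip h{z'}+\sqrt{1-s}\,\|\widetilde Wz'\|_n\}+o(1),
$$
with $\widetilde W$ independent of $h$. We may replace $z'$ by $z$ at a cost $C/L$, then $\ip hz$ by $\ip hx$ at a cost $\E|\bar h|\le n^{-1/2}$, and then $\widetilde W$ by $G$ at a cost $o(1)$, by Lemma~\ref{lem:couple}. Finally, $Gx=Gz+\bar xG1_n$, where $G1_n$ is centered and independent of the family of all $Gz$. By Jensen's inequality, replacing $Gz$ by $Gx$ does not decrease the expected maximum. Lemma~\ref{lem:key} now yields
\begin{equation}\label{equ:EZ}
\E Z(v)\le\kappa-c(\|v\|_n^2)+o(1).
\end{equation}

\emph{Concentration.} We use the following inequality of \citet[Theorem 1.1]{Klein2005}. Let $Z$ be the maximum of finitely many sums $\sum_jf_j(X_j)$, where the $X_j$ are independent, each term is centered and bounded by $1$, and each sum has variance at most $\nu$. Then, for $t>0$,
$$
P(Z\ge\E Z+t)\le\exp\{-t^2/(4\E Z+2\nu+3t)\}.
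$$
With $y=v+w$, we have $n\ip y{Wz}=\sum_{i<j}(y_iz_j+y_jz_i)W_{ij}$. Because $\|y\|_\infty\le2\sqrt d$ and $|W_{ij}|\le d^{-1/2}$, each term is bounded by $8$. The variance of the sum is at most $2n$. Hence $P\{Z(v)\ge\E Z(v)+t\}\le e^{-nt^2/C}$ for $0<t\le1$. With \eqref{equ:count} and \eqref{equ:EZ}, a union bound gives
$$
\max_{v\in\mathcal V}\{Z(v)+c(\|v\|_n^2)\}\le\kappa+o_P(1).
$$

\emph{Application to an assignment.} Take any $x$ with $\|u\|_n\ge1$. Round the coordinates of $u/\|u\|_n$ toward zero to multiples of $1/L$. Write the result as $v(x)+w$, where $v(x)$ retains the coordinates exceeding $L$ in absolute value. Then $v(x)\in\mathcal V$, and $w$ is admissible in $Z(v(x))$. Rounding changes the inner product with $Wz$ by at most $2B_n/L$. Lemma~\ref{lem:reduce}(a) therefore gives
$$
\|u\|_n=\ip{u/\|u\|_n}{u}\le Z(v(x))+2B_n/L+2\delta_n\|u\|_n .
$$
Thus, uniformly over all $x$ with $\|u\|_n\ge1$,
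\begin{equation}\label{equ:upper}
\|u\|_n\le\kappa-c(\|v(x)\|_n^2)+o_P(1).
\end{equation}
Since $\kappa>1$, it follows that $\max_T\Eff_\theta(T)\le\max_x\|u\|_n^2\le\kappa^2+o_P(1)$.

\subsection{Attainment of the Bound}
Use the coupling of Lemma~\ref{lem:couple}. Choose $x^*$ uniformly among the maximizers of $\|Qx\|_n$, and put $y^*=Mx^*$. Then $\|y^*\|_n=\|Qx^*\|_n\toP\kappa$. By sign symmetry, $x^*$ is uniform on $\X$, so $\bar x^*\toP0$. With $U_k$ denoting the columns of $U$,
$$
y^*=\sum_k\Xi_{kk}c_kU_k,\qquad c_k=\Lambda_{kk}U_k^\T x^*,\qquad\sum_kc_k^2\le4n,
$$
and the signs $\Xi_{kk}$ are independent of $(U,x^*)$.

Given $(Q,x^*)$, each $U_k$ is uniform on the unit sphere of an eigenspace of $Q$, which has dimension at least $\sqrt n$. For $b=1_n$ or $b=x^*$, it follows that $\E\sum_k(U_k^\T b)^4\le3n^{3/2}$. Averaging over the signs and using the Cauchy--Schwarz inequality,
$$
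\E\ip b{y^*}^2\le\frac4{n^2}\E\sum_k(U_k^\T b)^2(U_k^\T x^*)^2\le\frac{12}{\sqrt n}.
$$
Averaging over the signs also gives
$$
\frac1n\sum_i\E_\Xi(y_i^*)^4\le\frac3n\sum_i\Big(\sum_kc_k^2U_{ik}^2\Big)^2\le48n\max_k\sum_iU_{ik}^4=O_P(1).
$$
For the last step, the $\ell_4$ norm is $1$-Lipschitz on $\mathbb S$ and has mean at most $(3/n)^{1/4}$. By concentration on the sphere, it exceeds $3n^{-1/4}$ with probability at most $Ce^{-\sqrt n/C}$.

Form $y\in\mathcal W$ from $y^*/\|y^*\|_n$ by setting to zero the coordinates exceeding $L$ in absolute value and rounding the others toward zero. The fourth moment bound shows that this changes the vector by $O_P(1/L)$ in $\|\cdot\|_n$. Hence $\ip y{\widetilde W(x^*-\bar x^*1_n)}\toP\kappa$. Moreover, for some deterministic $\eta_n\to0$ with $\eta_n\ge1/n$, the pair $(x^*,y)$ lies with probability tending to one in
$$
\mathcal U=\big\{(x,y)\in\X\times\mathcal W:\ \|y\|_n\le1,\ \max(|\bar x|,|\bar y|,|\ip xy|)\le\eta_n\big\}.
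$$
The maximum of $\ip y{\widetilde Wz}$ over $\mathcal U$ is nonnegative, since $y=0$ is allowed. Its expectation is therefore at least $\kappa-o(1)$. By Lemma~\ref{lem:lind}, the same holds for $\max_{\mathcal U}\ip y{Wz}$. This maximum is $(4L/n)$-Lipschitz in each entry $W_{ij}$, so the Efron--Stein inequality bounds its variance by $8L^2/n\to0$.

Now let $(x,y)$ attain $\max_{\mathcal U}\ip y{Wz}$. By \eqref{equ:upper} and Lemma~\ref{lem:reduce}(a), $\|u\|_n=O_P(1)$ and $\ip yu\ge\kappa-o_P(1)$. The projection of $y$ on the span of $1_n$ and $x$ has norm $O(\eta_n)$. Consequently,
$$
\Eff_\gamma^{1/2}=\|u^\perp\|_n\ge\ip y{u^\perp}\ge\kappa-o_P(1).
$$
Lemma~\ref{lem:reduce}(b) gives the same bound for $\Eff_\tau^{1/2}$ at this assignment. Together with the upper bound and Lemma~\ref{lem:reduce}(c), this proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:diffuse}}
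Choose $L$ to diverge so slowly that $L^2k_n/n\to0$. Since $\|u\|_n^2\ge\Eff_\theta\toP\kappa^2>1$, inequality \eqref{equ:upper} forces $\|v(x)\|_n\toP0$. By construction, $|u_i|/\|u\|_n\le|v_i(x)|+L+1$. For all $S$ with $|S|\le k_n$, therefore,
$$
\frac{\sum_{i\in S}u_i^2}{\sum_iu_i^2}\le2\|v(x)\|_n^2+\frac{2(L+1)^2k_n}{n},
$$
and the right side tends to zero in probability.\qed

\section{Proof of Proposition~\ref{prop:ego}}
Let $R_{ik}$ be the fraction of the neighbors of $i$ that lie in cluster $k$, with $R_{ik}=0$ for isolated $i$. By \eqref{equ:eff}, $\Eff_\theta\le d\|2\rho-1_n\|_n^2$, so
$$
\E(\Eff_\theta\mid A,\mathcal E)\le\frac dn\sum_{i,k}R_{ik}^2 .
$$
Each unit contributes at most $1$ to the sum. Since $\E\Delta_i^4\le C/d^2$, only $O_P(nd^{-3/2})$ units have $|\Delta_i|>d^{-1/8}$, and they are negligible. Any other unit has $D_i=\{1+o(1)\}d$. Its contribution is $D_i^{-2}$ times the number of ordered pairs $(j,j')$ of its neighbors that share a cluster. There are three kinds of pairs.

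Pairs with $j=j'$ contribute at most $\{1+o(1)\}n/d$ in total. If $i$ is an ego with $m_i$ alters, pairs of its own alters contribute at most $m_i/D_i$. As $\sum_im_i\le n$, these also total at most $\{1+o(1)\}n/d$. Each remaining pair forms a triangle or a four-cycle together with $i$ and the ego of its cluster. The network has $O_P(d^4)$ such cycles, so these pairs contribute $O_P(d^2)=o_P(n/d)$. None of the bounds depends on $\mathcal E$.\qed

\section{Proof of Theorem~\ref{thm:alg}}
\emph{Covariance.} The matrix $\Gamma$ is the sum of $(\Sigma_{ij}/(s_is_j))$ and a diagonal matrix with entries in $[0,1]$. It is thus a correlation matrix with $\|\Gamma\|\le1+4^k/C_k$. The assignment has conditional mean $\E(x\mid A)=0$, and $K=\Cov(x\mid A)$ has entries $(2/\pi)\arcsin\Gamma_{ij}$. This is a convex combination of odd entrywise powers of $\Gamma$. Entrywise multiplication by a correlation matrix does not increase the operator norm, so $\|K\|\le\|\Gamma\|$.

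\emph{Entries of $\Sigma$.} Under Assumption~\ref{ass:net}, the empirical spectral law of $W$ tends to $\mu_{sc}$ \citep{Tran2013}, whose moment of order $2k$ is $C_k$. We claim that
\begin{equation}\label{equ:entries}
\frac1n\sum_i(\Sigma_{ii}-1)^2+\frac1n\sum_{i\ne j}\Sigma_{ij}^4\toP0 .
\end{equation}
Fix a nonreal $\omega$ and let $B=(W-\omega I)^{-1}$. Let $B^{(i)}$ be the same resolvent with unit $i$ removed, and let $w$ be column $i$ of $W$ without its diagonal entry. The Schur complement formulas give
$$
B_{ii}=-(\omega+w^\T B^{(i)}w)^{-1},\qquad B_{ij}=-B_{ii}(w^\T B^{(i)})_j\quad(j\ne i).
$$
Both resolvents have bounded norm. The vector $w$ is independent of $B^{(i)}$, and $\E w_j^4\le1/(nd)$. Hence $\E\sum_{j\ne i}|B_{ij}|^4\le C/d$, and $w^\T B^{(i)}w$ has conditional variance at most $C/d$. Its conditional mean $\tr(B^{(i)})/n$ tends to $m_{sc}=\int(t-\omega)^{-1}\mu_{sc}(dt)$, which satisfies $m_{sc}=-(\omega+m_{sc})^{-1}$. Thus $\E|B_{ii}-m_{sc}|^2\to0$.

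The function $f_k$ is continuous, takes a single value outside $[-2,2]$, and has $\int f_k\,d\mu_{sc}=1$. It is therefore a uniform limit on $\mathbb R$ of linear combinations of $1$ and the functions $(t-\omega)^{-1}$. The seminorms $(n^{-1}\sum_i|B_{ii}|^2)^{1/2}$ and $(n^{-1}\sum_{i\ne j}|B_{ij}|^4)^{1/4}$ are at most $\|B\|$, so \eqref{equ:entries} follows.

We have $|\Gamma_{ij}|\le|\Sigma_{ij}|$ for $i\ne j$, $|\arcsin t-t|\le t^2$, and
$$
\sum_{i\ne j}(\Gamma_{ij}-\Sigma_{ij})^2\le4\|\Sigma\|^2\sum_i(1-1/s_i)^2\le4\|\Sigma\|^2\sum_i(\Sigma_{ii}-1)^2 .
$$
Hence \eqref{equ:entries} gives $n^{-1}\|K-(2/\pi)\Sigma-(1-2/\pi)I\|_F^2\toP0$.

\emph{Quadratic forms.} For every bounded continuous $\phi$,
\begin{equation}\label{equ:quad}
\ip x{\phi(W)x}\toP\int\phi(t)\Big\{1-\frac2\pi+\frac2\pi f_k(t)\Big\}\mu_{sc}(dt).
\end{equation}
Indeed, the conditional mean $\tr\{\phi(W)K\}/n$ has this limit by the previous step. For concentration, replace each $x_i$ by $\max\{-1,\min(1,g_i/\varepsilon)\}$. This changes the form by at most $C\sqrt\varepsilon$ in conditional mean absolute value. By the Poincar\'e inequality, the new form has conditional variance at most $C/(n\varepsilon^2)$. Let $n\to\infty$ and then $\varepsilon\to0$.

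Let $\widehat W$ be $W$ with its eigenvalues clipped to $[-2,2]$. Since $\tr(W^2)/n\toP1$,
$$
\E\{\|(W-\widehat W)x\|_n^2\mid A\}\le\|K\|\,\{\tr(W^2)-\tr(\widehat W^2)\}/n\toP0 .
$$
As $f_k$ is even, \eqref{equ:quad} now yields $\ip x{Wx}\toP0$ and
$$
\|Wx\|_n^2\toP1-\frac2\pi+\frac2\pi\,\frac{C_{k+1}}{C_k}=1+\frac{6k}{\pi(k+2)} .
$$
The bound on $\|K\|$ and $\E\|W1_n\|_n^2\le1$ give $\bar x\toP0$, $\ip{1_n}{Wx}\toP0$ and $\|Wx-Wz\|_n\toP0$. By Lemma~\ref{lem:reduce}(a), $\|u-Wx\|_n\toP0$. The limit of $\Eff_\gamma$ follows from \eqref{equ:eff}, and that of $\Eff_\tau$ from Lemma~\ref{lem:reduce}(b).\qed

\end{document}
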